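\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\SEP}{[\mathrm{SEP}]}
\newcommand{\val}{\operatorname{val}}

\title{A Short Proof of the Expressive Power of Divide-and-Conquer Prompting in Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-Conquer (DaC) prompting lets a language model split a task, solve the pieces and merge the answers. Zhang et al.\ describe its expressive power by the chain $S(IO)\subsetneq\TC\subseteq\NC\subseteq S(DaC)$, which they support by constructing a log-precision transformer for a subtree isomorphism problem. We give a simpler proof. It uses one fact about what a transformer can do: a single layer can fetch a few tokens and look up their labels in a table. This suffices to evaluate a uniform circuit recursively, with NAND as the merge step. The proof needs no complete problem and no reduction, and it works at fixed precision, as the statement requires. The same fact also gives the subtree isomorphism theorem, with one layer and one-bit answers.
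\end{abstract}

\section{Introduction}

Large language models (LLMs) are built on transformers of fixed depth, so one forward pass can do only a limited amount of sequential work. At logarithmic precision, it can be simulated by constant-depth threshold circuits \citep{ms23}. Prompting strategies get around this limit by running the model many times. Chain-of-Thoughts (CoT) does so along one growing transcript \citep{wei22}. Divide-and-Conquer does so along a tree of separate contexts.

\citet{zhang24} state that a fixed-precision transformer with DaC prompting can solve every problem in $\NC$. Their argument goes through 2-color Binary Subtree Isomorphism (2-BSI). They design a recursion whose answers are vectors, translate logic circuits into multi-layer perceptrons (MLPs), implement the recursion in two layers with 42 coordinates, and appeal to $\NC$-completeness. Two further steps are left open: the solver does not carry out the reduction to 2-BSI, and its precision is logarithmic instead of fixed. This raises two research questions:
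\begin{enumerate}
\item \textbf{RQ1: Is there a direct proof of $\NC\subseteq S(DaC)$, at fixed precision and on the original input?}
\item \textbf{RQ2: Does 2-BSI need a transformer construction of its own?}
\end{enumerate}
We answer both with one short lemma, which turns any local rule for splitting a sequence into a one-layer DaC solver. For each theorem, it then remains only to write down a splitting rule.

\section{Related Work}

\subsection{Expressive Power of Transformer}

\citet{ccp23} show that fixed-precision encoders recognize a proper subclass of $\TC$, and \citet{zhang24} take their first inclusion from this result. In the other direction, repeated forward passes can simulate machines. We use the classical fact that the next content of a tape cell depends only on that cell and its two neighbors, familiar from the tableau method of \citet{cook71}. Its use in neural models is not new. \citet{musat26} simulates one machine step per iteration of a looped transformer, using positional biases at fixed offsets, and \citet{flow26} use the three-cell rule for flow matching. Table lookup by ReLU units and retrieval by a quadratic attention score are also standard devices \citep[see, e.g.,][]{barcelo24}.

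\subsection{Prompting Strategies of LLM}

\textbf{Input-Output (IO) Prompting} makes one call with a fixed instruction. \textbf{CoT Prompting} adds intermediate tokens, which lets transformers run dynamic programs and Turing machines \citep{feng23,ms24}.

\textbf{Program-guided Prompting} places the model inside a controller. \citet{cui26} show that the choice of controller strongly affects the power of the system, and \citet{qiao26} obtain Turing completeness from finite-precision transformers with memory and linear-time tools. The closest work to ours after \citet{zhang24} is \citet{ysl26}, who simulate alternating machines by recursive calls. In their model a call is a whole autoregressive generation, and the log-precision transformer is obtained through a compilation theorem and a collection of earlier primitives. We share with them the idea of evaluating a branching computation recursively, which goes back to \citet{cks81} and, for uniform circuits, to \citet{ruzzo81}. Our contribution is to fit these ingredients into the DaC solver so that every call is a single table lookup at each position.

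\section{Preliminary of Divide-and-Conquer Prompting}
\label{sec:prelim}

\textbf{The solver.} We use the multi-level solver of \citet[Algorithm 2]{zhang24}. It has a transformer $L$, prompts $d$ (decompose), $t$ (tackle) and $m$ (merge), a size function $f$ and a threshold $w$. On a sequence $S$, it computes $(S_1,\dots,S_k)=L(d,S)$ and returns
\[
T(S)=L(m,\SEP\,a_1\cdots\SEP\,a_k),\qquad
a_r=\begin{cases}T(S_r)&\text{if } f(S_r)>w,\\ L(t,S_r)&\text{otherwise.}\end{cases}
\]

\textbf{Calls.} As in their construction, a call is one forward pass of an encoder, and the outputs are read from fixed coordinates. The prompt is one token at position $0$, and $S$ occupies positions $1,\dots,N$. A token has a \emph{label} from a finite set. At logarithmic precision it may also have a fixed number of \emph{pointer fields} with values in $\{0,\dots,N\}$; unused fields are $0$. Under $d$, position $i\ge1$ outputs the tokens $S_1[i],\dots,S_k[i]$. Under $t$ and $m$, position $0$ outputs the answer.

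\textbf{Problem size.} We call $S$ a \emph{leaf} if its first label is $0$ or $1$. We set $w=0$, $f(S)=0$ for a leaf, and $f(S)=1+\max_r f(S_r)$ otherwise. Thus, as in \citet{zhang24}, $f$ measures the remaining depth and only the test $f(S)>w$ is ever evaluated. Here that test reads a single label.

\textbf{Transformers.} A layer consists of attention heads and a ReLU MLP, with residual connections. The weights do not depend on $N$. \citet{zhang24} use heads that retrieve the token at a given index. We need two cases of this operation.
\begin{itemize}
\item An \emph{offset head} at position $i$ attends only to position $i+\delta$, clipped to $[0,N]$, for a constant $\delta$. This is a relative position mask and needs no growing precision.
\item A \emph{pointer head} attends to the position $a$ held in a pointer field. At logarithmic precision, this is hard attention with position features $(j,j^2)$ and score $2aj-j^2=a^2-(j-a)^2$. Taking $a=i+\delta$ gives offset heads in that setting too, without masks.
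\end{itemize}
A \emph{fixed-precision transformer} is an encoder as in \citet{ccp23} that may also have offset heads. Its activations lie in a fixed finite set, its positional encoding is periodic, and the averages over positions in its softmax heads are computed exactly and then rounded. Appendix~\ref{app:limits} explains why the offset heads cannot simply be dropped.

\textbf{Classes.} An input $x\in\{0,1\}^n$ is given between a start token and an end token. $S(DaC)$ is the class of languages decided by $T$ for some fixed-precision $L$. $S(IO)$ is the class decided at position $0$ by one pass of such an $L$, with a fixed prompt in front of the input. We take $\TC$ to be DLOGTIME-uniform. For $\NC$ we ask only for logspace uniformity: a machine with $O(\log n)$ workspace prints the $n$-th circuit, which has fan-in two and depth $O(\log n)$. The result therefore holds under either convention. Some uniformity is necessary, because a solver decides only computable languages.

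\section{Main Theoretic Results}

We state the two theorems of \citet{zhang24} under their original numbers. Both proofs rest on the following notion.

\begin{definition}
A length-preserving map $S\mapsto(S_1,\dots,S_k)$ is a \textbf{local split} if it has the following form. Each position $i$ inspects a fixed list of tokens, namely its own, those at certain constant offsets, and those named by its pointer fields. The label of $S_r[i]$ is a fixed function of the inspected labels. Each pointer field of $S_r[i]$ is a copy of a fixed field of a fixed inspected token. These rules may depend on $r$, but not on $i$ or $N$.
\end{definition}

\subsection{Divide-and-Conquer vs.\ IO Prompting}

\begin{theorem}
\label{thm:main}
For fixed-precision transformers,
\[
S(IO)\subsetneq\TC\subseteq\NC\subseteq S(DaC).
\]
The last inclusion holds with one layer, two sub-tasks per split, and polynomially many calls.
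\end{theorem}

\noindent\textbf{Proof Sketch:} One layer can perform any local split. A machine evaluates a NAND circuit by walking down from the output and forking at each gate. A step of this machine is a local split of its tape, and NAND merges the answers. The first inclusion is a counting argument. The full proof is in Appendix~\ref{app:main}.

\medskip
This answers \textbf{RQ1}: \textit{a fixed-precision DaC solver can evaluate the circuit itself, so no complete problem is needed.}

\subsection{Divide-and-Conquer for Subtree Isomorphism}

\begin{definition}
An instance of \textbf{2-BSI} consists of two nonempty rooted binary trees, the pattern and the base, whose nodes are black or white. It asks whether some subtree of the base is isomorphic to the pattern. Isomorphisms preserve roots and colors and may exchange children.
\end{definition}

\begin{theorem}
\label{thm:bsi}
One log-precision transformer of depth one and fixed width, with one-token prompts $d,t,m$, solves all instances of 2-BSI in pointer list encoding.
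\end{theorem}

\noindent\textbf{Proof Sketch:} A sub-task points to one node in each tree. Moving these pointers to the children is a local split with six parts. The full proof is in Appendix~\ref{app:bsi}.

\medskip
This answers \textbf{RQ2}: \textit{the same layer, with a different table and two pointer lookups, solves 2-BSI.}

\section{Conclusions}

The expressive power that \citet{zhang24} attribute to DaC prompting comes from the recursion. The transformer only has to fetch a bounded number of tokens and consult a finite table. This observation proves their main inclusion at fixed precision and recovers their theorem on 2-BSI.

\appendix
\section{Appendix}

\subsection{Discussions and Limitations}
\label{app:limits}

\textbf{Comparison with earlier proofs.} Lemma~\ref{lem:layer} is our only transformer construction. It takes the place of the circuit-to-MLP lemma and the coordinate-level construction of \citet{zhang24}, and of the compilation step of \citet{ysl26}. Our merge call sees only the answers, as the solver prescribes, whereas the 2-BSI merge of \citet{zhang24} also receives both trees. The only circuit facts we cite are that uniform $\TC$ can count, add and compare, and that $\TC\subseteq\NC$ \citep{bis90}. Neither is used for $\NC\subseteq S(DaC)$ or for 2-BSI.

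\textbf{Cost.} The original statements do not bound the recursion, and we have not optimized it. For trees with $n$ and $n'$ nodes we make $O(nn')$ calls, where the vector-valued recursion makes $O(n)$. In Theorem~\ref{thm:main}, a branch has $O(\log n)$ forks, separated by polynomially many splits whose second sub-task is a leaf. Those splits look up the circuit and the input, which is the work that a completeness argument leaves to an outside reduction.

\textbf{The model.} \citet{zhang24} do not specify a fixed-precision architecture, so Section~\ref{sec:prelim} fixes one and we prove both ends of the chain for it. In this model, offset heads and deep recursion are both necessary. A branch with $D$ calls to an $\ell$-layer transformer acts like $D\ell$ layers. The swap argument at the end of Appendix~\ref{app:main}, applied to every branch, therefore gives the two swapped inputs the same recursion tree and leaf answers unless $D=\Omega(n)$. Without offset heads it does so for every $D$.

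\subsection{Proof to Theorem \ref{thm:main}}
\label{app:main}

\begin{lemma}
\label{lem:layer}
For every local split and every $g:\{0,1\}^k\to\{0,1\}$, there is a one-layer transformer $L$ such that $L(d,S)$ is the split of $S$, $L(t,S)$ is the first label of $S$, and $L(m,\SEP\,a_1\cdots\SEP\,a_k)=g(a_1,\dots,a_k)$. Its precision is fixed if there are no pointer fields, and logarithmic otherwise.
\end{lemma}

\begin{proof}
Encode labels by one-hot vectors. Use one head for each inspected token and one for each offset $0,1,\dots,2k$. Each head copies its token into a separate block of coordinates. Let $e_1,\dots,e_H$ be the copied one-hot vectors. For every tuple $\tau$ of $H$ labels, give the MLP a hidden unit
\[
\operatorname{ReLU}\bigl(e_1[\tau_1]+\dots+e_H[\tau_H]-H+1\bigr).
\]
The unit of the tuple actually copied equals $1$, and all others equal $0$. The output matrix can therefore hold any table indexed by these tuples. Let the table return the label at offset $1$ if the position's own label is $t$, the value of $g$ on the labels at offsets $2,4,\dots,2k$ if it is $m$, and the $k$ labels prescribed by the split otherwise. Output pointers are read directly from the heads' blocks. Pointers, position features and scores are integers of size $O(N^2)$, and are absent if there are no pointer fields. All other values are integers of absolute value at most $H$.
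\end{proof}

With this $L$, on any non-leaf input for which the recursion ends, the solver returns the value defined by
\begin{equation}
\label{eq:val}
\val(S)=\begin{cases}\text{the first label of }S&\text{if $S$ is a leaf,}\\ g(\val(S_1),\dots,\val(S_k))&\text{otherwise.}\end{cases}
\end{equation}

\begin{proof}[Proof of $\NC\subseteq S(DaC)$]
\textbf{The machine.} Take a uniform $\NC$ circuit family. After rewriting $\neg,\wedge,\vee$, we may assume that every inner gate is a two-input NAND. Run the following procedure from the output gate.
\begin{quote}
If the current gate is an input or a constant, halt with its value. Otherwise fork into two copies, and let each continue at one of the two predecessors.
\end{quote}
The procedure stores one gate name and learns what it needs about the circuit by rerunning the uniformity machine, so it uses $O(\log n)$ bits of workspace. With a large enough tape alphabet, it is carried out by a one-tape machine $M$ on the $n+2$ cells of the input, whose end cells stay marked. Let $M$ return to the first cell before it forks or halts, and let a fork change only the state. Call all other steps \emph{ordinary}. They are deterministic, and we may assume that each moves the head by exactly one cell, since a stationary step can be replaced by a step aside and back.

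\textbf{The split.} Write a configuration as the sequence of its cells, with the state attached to the scanned cell. The start token stands for the first cell with the initial state, so the input is the initial configuration. When $M$ has halted with value $b$, write the first cell as $b$, which makes the configuration a leaf. For any other configuration $S$, put
\[
(S_1,S_2)=\begin{cases}
(\text{first successor},\ \text{second successor})&\text{at a fork,}\\
(\text{successor},\ S\text{ with its first token replaced by }1)&\text{at an ordinary step.}
\end{cases}
\]
This split is local and has no pointers. Indeed, $S_1[i]$ depends only on cell $i$ and its neighbors. The sequence $S_2$ differs from $S$ only in the marked first cell, and that cell shows whether $M$ forks. Apply Lemma~\ref{lem:layer} with $g=\mathrm{NAND}$.

\textbf{The values.} By \eqref{eq:val}, an ordinary step negates the value, because $\mathrm{NAND}(a,1)=\neg a$. A maximal run of ordinary steps begins and ends with the head on the first cell. Its length is therefore even, and it preserves the value. A fork takes the NAND of the values of its successors. By induction from the circuit's inputs, any configuration in which $M$ halts or forks at a gate has the value of that gate. Hence the initial configuration has the value of the output gate.

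Each branch has $O(\log n)$ forks. Each run of ordinary steps simulates a halting logspace computation and so has polynomial length. The solver thus stops after polynomially many calls.
\end{proof}

The inclusion $\TC\subseteq\NC$ is standard. For the first inclusion, \citet{zhang24} cite \citet{ccp23}. We include a proof so that offset heads are covered. It combines the counting idea of that paper with a Hanf-style locality argument \citep[see][]{libkin04}.

\begin{proof}[Proof of $S(IO)\subsetneq\TC$]
There are finitely many activation vectors $h$. Let $c_h$ count the positions that hold $h$ at the start of a layer. At a position holding $h'$, a softmax head is a fixed function of finitely many rounded averages $\sum_h c_h\,\varphi(h',h)/(N+1)$, where each $\varphi$ is a fixed table. Rounding such an average takes only counting, addition and a constant number of comparisons. The rest of the layer is a finite table applied to boundedly many nearby positions. So every layer, and hence the transformer, is computable in uniform $\TC$.

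For strictness, suppose that there are $\ell$ layers, that all offsets satisfy $|\delta|\le R$, and that the positional encoding has period $p$. The \emph{$\rho$-view} of position $i$ consists of $i\bmod p$ and the tokens at $i-\rho,\dots,i+\rho$, with a special symbol beyond the ends. Choose $s>2R\ell$ with $p\mid s+2$, and compare the inputs
\[
0^s\,10\,0^s\,11\,0^s\qquad\text{and}\qquad 0^s\,11\,0^s\,10\,0^s .
\]
Swapping the two blocks only permutes the $R\ell$-views, and it preserves the view of position $0$. By induction on $j\le\ell$, positions with the same $Rj$-view, in either input, have the same activation after $j$ layers. For the inductive step, an offset head reads a position whose $R(j-1)$-view is determined by the given view, and a softmax head sees the same counts $c_h$ in both inputs. The two inputs therefore get the same answer. So the language ``the first $1$ is followed by $0$'', which is in $\TC$, is not in $S(IO)$.
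\end{proof}

\subsection{Proof to Theorem \ref{thm:bsi}}
\label{app:bsi}

As in \citet{zhang24}, the input lists the two roots and then the nodes in any order. Nodes are named by their positions, and $0$ is the null pointer. We give each token four pointer fields: left, right, $u$ and $v$. A node token has its color as label and its children in the first two fields. The token at position $1$, the \emph{query}, initially has label $B$ and holds the roots of the pattern and the base in $(u,v)$. Following a null pointer fetches the prompt, so a null pointer is recognized by the fetched label $d$.

\begin{proof}
Let $E(u,v)$ state that the subtrees rooted at $u$ and $v$ are isomorphic. For the pattern root $u$, let $B(u,v)$ state that $E(u,v')$ holds for some node $v'$ at or below $v$. A query labeled $E$ or $B$ asks for that predicate at its pointers $(u,v)$. If $u$ or $v$ is null, the answer is the truth value $[u=v=0]$. Otherwise, writing $u_1,u_2$ and $v_1,v_2$ for the children,
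\begin{align*}
E(u,v)&=[\text{colors agree}]\wedge\Bigl(\bigl(E(u_1,v_1)\wedge E(u_2,v_2)\bigr)\vee\bigl(E(u_1,v_2)\wedge E(u_2,v_1)\bigr)\Bigr),\\
B(u,v)&=E(u,v)\vee B(u,v_1)\vee B(u,v_2).
\end{align*}
Split $S$ into six copies that differ only in the query:
\begin{center}
\begin{tabular}{lll}
\toprule
Sub-tasks & Pointers & Label\\
\midrule
$1,2,3,4$ & $(u_1,v_1),\ (u_2,v_2),\ (u_1,v_2),\ (u_2,v_1)$ & $E$ if the colors agree, else $0$\\
$5,6$ & $(u,v_1),\ (u,v_2)$ & $B$ if the old label is $B$, else $0$\\
\bottomrule
\end{tabular}
\end{center}
If $u$ or $v$ is null, give all six queries the label $[u=v=0]$ instead.

This split is local. The new labels depend only on the labels of the query and of the tokens at $u$ and $v$, and every new pointer is a fixed field of one of these three tokens. Node tokens keep their colors and children, and the same copying rule leaves their unused fields $u,v$ equal to $0$. Apply Lemma~\ref{lem:layer} with
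\[
g(a_1,\dots,a_6)=(a_1\wedge a_2)\vee(a_3\wedge a_4)\vee a_5\vee a_6 .
\]
Since $g(b,\dots,b)=b$, queries with a null pointer are answered correctly. Every other split moves $v$ to a child, so the recursion ends, and \eqref{eq:val} agrees with the two recurrences by induction on the subtree at $v$. The solver thus returns $B$ at the two roots, which is the answer to 2-BSI. Each pair of nodes is queried at most once, which gives $O(nn')$ calls.

We have taken a subtree to contain all descendants of its root. If it may omit descendants, as the base case in the algorithm of \citet{zhang24} suggests, let $E(u,v)$ state that the pattern below $u$ embeds with $u$ mapped to $v$, and replace $[u=v=0]$ by $[u=0]$. The rest of the proof is unchanged.
\end{proof}

\end{document}
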